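# A short proof of exponential convergence in distributed Nash equilibrium seeking for constrained aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time algorithm of Liang, Yi, Hong and Peng for constrained aggregative games on weight-balanced digraphs is revisited, and a short proof of its exponential convergence is given. The squared velocity of the strategies enters the estimates of the strategy error and the tracking error with opposite signs, so adding the two estimates finishes the proof. The argument uses the original assumptions and covers the whole original parameter range. It also shows that the lower bound on the consensus gain can be dropped.

## 1 Introduction

In distributed Nash equilibrium seeking, players try to reach an equilibrium using only their own data and messages from their neighbors. Aggregative games suit this setting because each player has to estimate just one unknown quantity, the aggregate of all strategies.

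Liang, Yi, Hong and Peng [1] coupled projected gradient play with average tracking. Their main theorem [1, Theorem 2] states that this algorithm converges exponentially for strongly monotone games with local constraints. Their proof shows that a projected residual map is strongly monotone, bounds the velocity $\dot x$ by the strategy and tracking errors, and then checks a gain condition for two coupled inequalities. Liu and Huang [2] follow the same pattern for a related algorithm on switching graphs. In discrete time, related algorithms have been analyzed through the spectral radius of a comparison matrix [3] and through singular perturbations [4].

We prove the theorem of [1] without estimating the velocity. We start from the identity

$$\frac{d}{dt}\|x-x^*\|^2=\|x+\dot x-x^*\|^2-\|x-x^*\|^2-\|\dot x\|^2, \tag{1}$$

which Boţ and Csetnek [5, proof of Theorem 6] used for flows of nonexpansive maps. Our observation is that its last term cancels the entire effect of the moving strategies on the tracking error. Adding inequalities with opposite supply terms is a standard device of dissipativity theory [6], and passivity was applied to equilibrium seeking in [7]. We have not seen this particular cancellation used for the present problem. The algorithm and the tracking error variable come from [1], and the contraction estimate in Lemma 2 is classical [8].

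This note makes two contributions.

- The convergence proof is reduced to the sum of two inequalities. Strong monotonicity of the residual map, the velocity bound and the analysis of coupled gains are no longer needed.
- Every consensus gain $\beta>0$ is allowed, and the step size interval contains that of [1]. This includes a part of the range stated in [1] that the estimates there do not reach (Remark 1).

Sections 2 and 3 fix the notation and the game. Section 4 recalls the algorithm and proves convergence. Section 5 compares the parameter ranges on an example, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{col}$ for stacking vectors, and $\mathbf 1_N$ for the vector of $N\ge 2$ ones. The matrix $M=\frac1N\mathbf 1_N\mathbf 1_N^T\otimes I_m$ is an orthogonal projector, so $M$ and $I-M$ do not increase norms.

The projection $P_C$ onto a nonempty closed convex set $C$ is $1$-Lipschitz. For $x\in C$ and $\alpha>0$, it satisfies [8]

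$$x=P_C(x-\alpha g)\iff g^T(z-x)\ge0\quad\text{for all } z\in C. \tag{2}$$

A digraph $\mathcal G$ on $\{1,\dots,N\}$ is given by weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $i$ receives information from $j$. Its Laplacian $L$ acts by $(Lz)_i=\sum_j a_{ij}(z_i-z_j)$, so $L\mathbf 1_N=0$. The graph is *weight-balanced* if $\sum_j a_{ij}=\sum_j a_{ji}$ for every $i$, that is, if $\mathbf 1_N^TL=0$. Let $\lambda_2$ be the least positive eigenvalue of $\frac12(L+L^T)$.

**Lemma 1.** *Let $\mathcal G$ be strongly connected and weight-balanced. If the blocks $y_i\in\mathbb R^m$ of $y$ sum to zero, then $y^T(L\otimes I_m)y\ge\lambda_2\|y\|^2$.*

*Proof.* Balance gives $z^TLz=\frac12\sum_{i,j}a_{ij}(z_i-z_j)^2$. Thus $\frac12(L+L^T)$ is positive semidefinite, and by connectivity its kernel is spanned by $\mathbf 1_N$. Hence $z^TLz\ge\lambda_2\|z\|^2$ for $z\perp\mathbf 1_N$. Apply this to each of the $m$ coordinates. ∎

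## 3 Problem Formulation

Player $i$ chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$. Put $x=\operatorname{col}(x_1,\dots,x_N)$ and $\Omega=\Omega_1\times\dots\times\Omega_N$. The cost of player $i$ is

$$J_i(x_i,x_{-i})=\vartheta_i(x_i,\sigma(x)),\qquad \sigma(x)=\frac1N\sum_{j=1}^N\varphi_j(x_j)\in\mathbb R^m.$$

**Definition 1.** A profile $x^*\in\Omega$ is a *Nash equilibrium* if, for every $i$, the point $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$ over $\Omega_i$.

The pseudo-gradient is $F=\operatorname{col}(\nabla_{x_1}J_1,\dots,\nabla_{x_N}J_N)$. A player who holds an estimate $\eta_i$ of $\sigma(x)$ replaces $\nabla_{x_i}J_i$ by

$$G_i(x_i,\eta_i)=\nabla_{x_i}\vartheta_i(x_i,\eta_i)+\tfrac1N D\varphi_i(x_i)^T\nabla_\sigma\vartheta_i(x_i,\eta_i),$$

where $D\varphi_i$ is the Jacobian. Stacking the $G_i$, $\varphi_i$ and $\eta_i$ into $G$, $\varphi$ and $\eta$, we have

$$\mathbf 1_N\otimes\sigma(x)=M\varphi(x),\qquad F(x)=G(x,M\varphi(x)). \tag{3}$$

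The assumptions are those of [1], with positive constants $\mu,\kappa_1,\kappa_2,\kappa_3$.

**A1:** Each $\Omega_i$ is nonempty, closed and convex.

**A2:** Each $J_i$ and each $\varphi_i$ is differentiable in $x_i$.

**A3:** $(x-z)^T(F(x)-F(z))\ge\mu\|x-z\|^2$ for all $x,z\in\Omega$.

**A4:** On $\Omega\times\mathbb R^{mN}$, the map $G$ is $\kappa_1$-Lipschitz in $x$ and $\kappa_2$-Lipschitz in $\eta$. Each $\varphi_i$ is $\kappa_3$-Lipschitz on $\Omega_i$.

**A5:** The communication graph is strongly connected and weight-balanced.

By (3) and A4, $F$ is Lipschitz on $\Omega$ with constant $\kappa=\kappa_1+\kappa_2\kappa_3$. We leave aside the trivial case where $\Omega$ is a single point, in which the strategies start and remain at the equilibrium. Then A3 forces $\mu\le\kappa$, so

$$q=\sqrt{1-2\alpha\mu+\alpha^2\kappa^2}$$

is real for every $\alpha>0$.

**Lemma 2.** *Assume A1–A4 and $0<\alpha<2\mu/\kappa^2$. Then the game has a unique Nash equilibrium $x^*$, and*

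$$\|P_\Omega(x-\alpha F(x))-x^*\|\le q\|x-x^*\|\qquad\text{for all }x\in\Omega.$$

*Proof.* Let $T(x)=P_\Omega(x-\alpha F(x))$. For $x,z\in\Omega$, expanding the square gives

$$\|T(x)-T(z)\|^2\le\|x-z-\alpha(F(x)-F(z))\|^2\le q^2\|x-z\|^2.$$

Since $q<1$, the contraction $T$ has a unique fixed point in $\Omega$. By A3, each $J_i(\cdot,x_{-i})$ has a monotone gradient on $\Omega_i$ and is therefore convex there. So $x\in\Omega$ is a Nash equilibrium exactly when $F(x)^T(z-x)\ge0$ for all $z\in\Omega$. By (2), this means $x=T(x)$. ∎

## 4 Main Results

We recall the algorithm, state our condition on its parameters, and then prove convergence.

### 4.1 Algorithm

In stacked form, the algorithm of [1] is

$$\begin{cases}
\dot x=P_\Omega(x-\alpha G(x,\eta))-x, & x(0)\in\Omega,\\
\dot\theta=-\beta(L\otimes I_m)\eta, & \theta(0)=0,\\
\eta=\theta+\varphi(x).
\end{cases} \tag{4}$$

For $\beta>0$, set

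$$b=\beta\lambda_2,\qquad r=\frac{\kappa_2\kappa_3}{b}.$$

The hypothesis of [1, Theorem 2] is

$$\beta>\frac{2\kappa_2\kappa_3}{\mu\lambda_2},\qquad
0<\alpha<\frac{2\mu\beta\lambda_2-4\kappa_2\kappa_3}{\kappa^2\beta\lambda_2+2\mu\kappa_2\kappa_3}=\frac{2\mu-4r}{\kappa^2+2\mu r}. \tag{5}$$

We require only

$$\beta>0,\qquad 0<\alpha<\frac{2\mu}{\kappa^2+r^2}. \tag{6}$$

Condition (5) implies (6), because its first inequality says $r<\mu/2$, and hence $r^2<2\mu r$.

### 4.2 Analysis

We first record that the trajectory exists and stays feasible. This routine fact is used implicitly in [1].

**Theorem 1.** *Under A1 and A4, system (4) has a unique solution $(x,\theta)$ on $[0,\infty)$. It is continuously differentiable, and $x(t)\in\Omega$ for all $t$.*

*Proof.* Replace $x$ by $P_\Omega(x)$ inside $G$ and $\varphi$. The resulting system is globally Lipschitz in $(x,\theta)$, so it has a unique global $C^1$ solution. In either system $p=x+\dot x$ lies in $\Omega$. Hence

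$$x(t)=e^{-t}x(0)+\int_0^te^{s-t}p(s)\,ds$$

is a weighted average of points of $\Omega$, and belongs to $\Omega$ by A1. The two systems therefore have the same solutions. ∎

As in [1], define the tracking error

$$y=\eta-M\varphi(x)=\theta+(I-M)\varphi(x).$$

Since $\mathbf 1_N^TL=0$ and $\theta(0)=0$, the blocks of $\theta$ sum to zero at all times, and so do those of $y$. Since $L\mathbf 1_N=0$,

$$\dot y=-\beta(L\otimes I_m)y+(I-M)\tfrac{d}{dt}\varphi(x). \tag{7}$$

The last derivative exists by A2 and has norm at most $\kappa_3\|\dot x\|$ by A4.

**Theorem 2.** *Assume A1–A5 and (6), so that $\delta=2\alpha\mu-\alpha^2(\kappa^2+r^2)>0$. Along (4), the function*

$$V=\|x-x^*\|^2+\frac{b}{\kappa_3^2}\|y\|^2$$

*satisfies $V(t)\le e^{-\delta\min\{1,b\}t}\,V(0)$. In particular, the algorithm converges exponentially to the Nash equilibrium for all parameters satisfying (5).*

*Proof.* Put $u=\|x-x^*\|$ and $v=b\|y\|/\kappa_3$, so that $V=u^2+v^2/b$.

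By (7) and Lemma 1, $y^T\dot y\le-b\|y\|^2+\kappa_3\|y\|\|\dot x\|$. Multiplying by $2b/\kappa_3^2$ gives

$$\frac{d}{dt}\frac{v^2}{b}\le-2v^2+2v\|\dot x\|\le\|\dot x\|^2-v^2. \tag{8}$$

By (3) and A4, the point $x+\dot x=P_\Omega(x-\alpha G(x,\eta))$ lies within $\alpha\kappa_2\|y\|=\alpha rv$ of $P_\Omega(x-\alpha F(x))$. By Lemma 2, the latter point lies within $qu$ of $x^*$. Identity (1), which is the expansion of $\|(x-x^*)+\dot x\|^2$, now gives

$$\frac{d}{dt}u^2\le(qu+\alpha rv)^2-u^2-\|\dot x\|^2. \tag{9}$$

Add (8) and (9). The velocity cancels, and the Cauchy–Schwarz inequality yields

$$\dot V\le(q^2+\alpha^2r^2-1)(u^2+v^2)=-\delta(u^2+v^2)\le-\delta\min\{1,b\}\,V.$$

Integration proves the claim. ∎

The estimates of the aggregate converge exponentially as well, since $\|\eta-\mathbf 1_N\otimes\sigma(x^*)\|\le\|y\|+\kappa_3\|x-x^*\|$. So does $\theta=\eta-\varphi(x)$.

The next two remarks compare our constants with those of [1] and are not needed for the theorem.

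**Remark 1.** Write $c=\kappa_2\kappa_3$, $\omega_1=(1-q^2)/(2+\alpha\kappa)$ and $\omega_2=b-\alpha c$. The proof in [1] gives the squared errors a decay exponent $\gamma^*$, where $\gamma^*/2$ is the smaller root $\rho$ of

$$(\omega_1-\rho)(\omega_2-\rho)=\alpha c(2+\alpha\kappa). \tag{10}$$

Positivity of $\gamma^*$ requires $\omega_1\omega_2>\alpha c(2+\alpha\kappa)$, which is equivalent to

$$\alpha<\frac{2\mu-4r}{\kappa^2+2\mu r+4\kappa r}.$$

This agrees with the condition in the first arXiv version of [1], but it is stricter than (5). For example, $\mu=\kappa_1=\kappa_2=\kappa_3=1$, $b=4$ and $\alpha=1/5$ satisfy (5), while $\omega_1\omega_2=0.38<0.48=\alpha c(2+\alpha\kappa)$. Theorem 2 shows that the statement in [1] nevertheless holds on all of (5).

**Remark 2.** Whenever $\gamma^*>0$, our argument also recovers this exponent after a change of weight. Suppose that $0<\rho<\min\{1/2,b\}$ and

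$$\frac{q^2}{1-2\rho}+\frac{\alpha^2c^2}{(b-\rho)^2}\le1. \tag{11}$$

Define $v$, $r$ and $V$ with $b-\rho$ in place of $b$. Then (8) becomes

$$\frac{d}{dt}\frac{v^2}{b-\rho}\le\|\dot x\|^2-v^2-2\rho\frac{v^2}{b-\rho},$$

and (9) is unchanged. By Cauchy–Schwarz and (11), $(qu+\alpha rv)^2\le(1-2\rho)u^2+v^2$. Adding as before gives $\dot V\le-2\rho V$.

Now take $\rho=\gamma^*/2>0$. As the smaller root of (10), it satisfies $\rho<\omega_1<1/2$ and $\rho<\omega_2<b$. By (10) and $1-q^2\ge2\omega_1$,

$$\frac{\alpha c}{b-\rho}\le\frac{\alpha c}{\omega_2-\rho}\le\omega_1-\rho<1,
\qquad
1-\frac{q^2}{1-2\rho}\ge2(\omega_1-\rho).$$

These imply (11), so $\dot V\le-\gamma^*V$.

## 5 Numerical Example

We evaluate the two step size bounds for the $20$-player Cournot game of [1]. The constants reported there are $\mu=0.1770$, $\kappa_1=0.2199$, $\kappa_2=0.0030$ and $\kappa_3=1$, with $\beta=1$. The values of $\lambda_2$ come from Table 1 of the first arXiv version of [1], and the bounds are rounded.

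| Graph | $\lambda_2$ | Bound on $\alpha$ in (5) | Bound on $\alpha$ in (6) |
|---|---|---|---|
| Original digraph of [1] | 0.2872 | 5.85 | 7.11 |
| Erdős–Rényi graph | 0.0955 | 3.76 | 6.99 |
| Directed cycle | 0.0489 | 1.52 | 6.62 |

The simulations in [1] use $\alpha=3$ and show convergence on all three graphs. On the directed cycle this choice violates (5), whereas Theorem 2 covers all three cases.

## 6 Conclusions

Exponential convergence of the algorithm of Liang, Yi, Hong and Peng follows from adding two inequalities in which the squared velocity has opposite signs. The proof needs no assumption beyond theirs, admits larger step sizes, and applies to every positive consensus gain. We do not claim that condition (6) is necessary.
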